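# A Dual Action Alternative with Applications to Free Vibrations without the Ambrosetti–Rabinowitz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the system $U_{tt}-U_{xx}+\partial G(U)\ni 0$ on $(0,\pi)$ with fixed ends, where $G:\mathbb R^N\to[0,\infty)$ is convex, $G(0)=0$ and $G(u)/|u|^2\to\infty$. For every period that is a rational multiple of $\pi$, we obtain nonstationary Lipschitz periodic solutions of arbitrarily large amplitude, with no hypothesis on $u\cdot\partial G(u)-2G(u)$. We require one of three conditions on the size of $G$ at infinity: it is comparable to a radial doubling function, or it is even with sublevel sets of bounded eccentricity, or it is even and grows faster than every power. In particular, for odd nondecreasing scalar nonlinearities, superlinearity alone gives the free vibrations of Rabinowitz and of Brezis, Coron and Nirenberg. The proof rests on an abstract alternative for the Clarke–Ekeland dual action, which replaces the Palais–Smale condition, and on two instability arguments for the string.

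*Keywords:* Clarke–Ekeland duality, convex potentials, nonlinear wave systems, periodic solutions, mountain pass

*Mathematics Subject Classification:* 49N15, 49J52, 35B10, 35L71

## 1. Introduction

The dual action of Clarke and Ekeland [7] turns an inclusion $0\in Au+\partial f(u)$, with $A$ self-adjoint and $f$ convex, into a critical point problem for $\frac12\langle A^{-1}y,y\rangle+f^*(y)$. To use it one needs two things: critical points must give back solutions, and a nontrivial critical point must exist. Burachik and Jeyakumar [6, Section 5], extending [2], derived the first from a closure condition, in order to enlarge the class of admissible Hamiltonians. For superquadratic potentials their condition is automatic [6, Remark 5.2], and it is the second requirement that limits the class.

This paper addresses the second requirement for the vibrating string:

$$U_{tt}-U_{xx}+\partial G(U)\ni 0,\qquad U(0,t)=U(\pi,t)=0,\qquad U(x,t+T)=U(x,t). \tag{1}$$

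Throughout, $T/\pi$ is rational and

$$G:\mathbb R^N\to[0,\infty)\ \text{is convex},\qquad G(0)=0,\qquad \lim_{|u|\to\infty}G(u)/|u|^2=\infty. \tag{2}$$

For $N=1$ and $g=G'$, Rabinowitz [14] found nontrivial solutions under the Ambrosetti–Rabinowitz condition [1]: $ug(u)\ge\theta G(u)$ for large $|u|$ and some $\theta>2$. Brezis, Coron and Nirenberg [5] used the dual action to weaken this to

$$ug(u)-2G(u)\ge\alpha|g(u)|-C,\qquad \alpha>0; \tag{3}$$

see also the survey [4]. These conditions serve to bound Palais–Smale sequences. The usual substitutes in critical point theory either constrain $ug-2G$ in another way [9, 18], or give solutions for almost every value of an added parameter [12, 16]. Convexity and growth do not even determine the sign of $ug-2G$: it can be unbounded below when $G$ is comparable to $|u|^3$ (Example 5.5). For recent work on Clarke duality for nonsmooth systems in finite dimensions, see [10].

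We prove that (1) has nonstationary solutions of arbitrarily large amplitude if (2) and any one of the following hold.

- **(A)** There is $C$ such that $G(2u')\le C\,G(u)$ whenever $|u'|=|u|\ge C$.
- **(B)** $G$ is even, and there is $C$ such that $G(u')\le G(Cu)$ whenever $|u'|=|u|\ge C$.
- **(C)** $G$ is even, and $G(u)/|u|^k\to\infty$ for every $k$.

No smoothness or strict convexity is required, and nothing beyond (2) is assumed near the origin. Condition (A) holds whenever $G$ is comparable at infinity to a power of $|u|$. Condition (B) holds for *every* even $G$ when $N=1$.

The proof has two parts. First, if a dual action has a mountain pass geometry but no corresponding critical point, then slight perturbations of it have local minimizers at every amplitude. Second, the string has no such minimizers at suitable large amplitudes. The first part is related to Schechter's mountain pass alternative [15] and to Struwe's monotonicity trick [16], and it uses deformations by convex combinations as in [17]. In the second part, the use of second order information is in the spirit of Ekeland and Hofer [11] and of Bahri and Lions [3], although no Hessian is available here.

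Section 2 sets up the dual action of the string. Section 3 proves the abstract alternative. Section 4 contains the instability arguments, and Section 5 derives the existence theorem.

## 2. The Dual Action of a Vibrating String

A *solution* of (1) is a Lipschitz function $U$ that satisfies the boundary and periodicity conditions and solves $U_{tt}-U_{xx}+V=0$ in distributions, for some bounded $V$ with $V\in\partial G(U)$ almost everywhere. We write $G^*$ for the conjugate of $G$ and put $\gamma(t)=\max_{|u|\le t}G(u)$. By (2), $G^*$ is finite, $G^*(v)=o(|v|^2)$ at infinity, and

$$G^*(v)\ge t|v|-\gamma(t)\qquad(t\ge0). \tag{4}$$

If $v\in\partial G(u)$, then $u\cdot v=G(u)+G^*(v)$, and both summands are nonnegative.

Following Coron [8], we remove the kernel of the wave operator by a symmetry, namely $U(\pi-x,t+\pi)=U(x,t)$. In the coordinates $r=t+x$, $s=t-x$, the string occupies the strip $\mathcal S=\{0<r-s<2\pi\}$. The symmetry says that $U$ comes from a symmetric function $u(r,s)$ on $\mathbb T^2$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$. For $n\ge1$ let

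$$X_n=\{v\in L^1(\mathbb T^2;\mathbb R^N)\mid v(s,r)=v(r,s)=v(r+2\pi/n,\,s+2\pi/n)\}.$$

Integrals with no indicated domain are over $\mathbb T^2$.

Regard $P=(r,s)$ as a chord of the circle. Put $\chi(P,P')=1$ if the chords $P$ and $P'$ cross, and $\chi(P,P')=0$ otherwise. For $v\in X_n$ define

$$Lv(P)=-\frac1{16}\int\chi(P,P')v(P')\,dP',$$

$$Q(v)=\frac12\int v\cdot Lv=-\frac1{32}\iint\chi(P,P')\,v(P)\cdot v(P')\,dP\,dP'. \tag{5}$$

This is a form of the classical inversion of the wave operator along characteristics; compare [13, 5].

For $w\in X_n$ put $\tilde w(r,s)=\operatorname{sgn}\big(\sin\frac{r-s}2\big)\,w(r,s)$. This function on $\mathbb R^2$ is antisymmetric, and it changes sign when either variable increases by $2\pi$. On such antiperiodic functions $\partial_r$ has the inverse

$$J_rf(r,s)=\frac12\int_0^{2\pi}f(r-h,s)\,dh,$$

and $J_s$ is defined in the same way.

**Lemma 2.1.** *Let $v\in X_n$ and $u=Lv$.*

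*(i) The function $u$ is continuous, belongs to $X_n$, vanishes on the diagonal, and satisfies $\|u\|_\infty\le\|v\|_1$.*

*(ii) We have $4\tilde u_{rs}=-\tilde v$ on $\mathbb R^2$, so that $\tilde u=-\frac14J_rJ_s\tilde v$. Moreover $|u_r(r,s)|\le\int_{\mathbb T}|v(r,a)|\,da$, and similarly for $u_s$.*

*(iii) If $v$ depends only on $r-s$, then $Q(v)\le0$. In general, $Q(v)\le\|v\|_1^2/n$.*

**Proof.** On $\mathcal S$ we have $u(r,s)=-\frac18\int_s^r\int_r^{s+2\pi}v(a,b)\,db\,da$. This gives (i) and

$$8u_r(r,s)=\int_s^r v(r,a)\,da-\int_r^{s+2\pi}v(a,r)\,da. \tag{6}$$

Hence $4u_{rs}=-v$ on $\mathcal S$. The values of (6) at $s=r$ and $s=r-2\pi$ are opposite. So $\tilde u_r$ is absolutely continuous in $s$ across the edges of the strip, and (ii) follows.

If $v$ depends only on $x=(r-s)/2$, then so does $u$, and $u_{xx}=v$ with zero boundary values. Integration by parts gives $Q(v)\le0$.

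For general $v\in X_n$, the value (5) is unchanged if $\chi(P,P')$ is replaced by its average over the rotations of $P'$ through multiples of $2\pi/n$. For generic $P,P'$, the rotation angles that produce a crossing form at most four arcs. So this average is within $4/n$ of the average over all rotations. With the latter kernel, (5) becomes $Q$ of the rotational mean of $v$, which is nonpositive. This proves (iii). □

The *dual action* on $X_n$ is

$$\Psi=I-Q,\qquad I(v)=\int G^*(v).$$

By (4) and the Dunford–Pettis theorem, the closed convex sets $\{I\le a\}$ are uniformly integrable and weakly compact. Their images under $L$ are equicontinuous. Hence, on each of these sets, $L$ is continuous from the weak topology to the uniform norm.

**Remark 2.2.** Suppose that $u=\lambda Lv\in\partial I(v)$ with $\lambda>0$. Test the subgradient inequality with $g\circ u$, where $g$ is a Borel selection of $\partial G$. This gives $\int(G(u)+G^*(v)-u\cdot v)\le0$, so $v\in\partial G(u)$ almost everywhere. Thus $v$ is bounded and $u$ is Lipschitz. If $\lambda=1$, then $U(x,t)=u(t+x,t-x)$ solves (1) with period $2\pi/n$. By Lemma 2.1(iii), it is nonstationary if $Q(v)>0$.

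## 3. A Dual Action Alternative

In this section $X$ is any Banach space. Let $I:X\to[0,\infty]$ be convex, with $I(0)=0$ and weakly compact sublevel sets. Let $L:X\to X'$ be bounded, linear and symmetric, and weak-to-norm continuous on each sublevel set of $I$. Put $Q(v)=\frac12\langle Lv,v\rangle$ and $\Psi=I-Q$. A point $v$ is *critical* if $Lv\in\partial I(v)$.

**Theorem 3.1.** *Let $q>0$. Assume that $\Psi\ge q$ on $\{Q=q\}$, and that there is $e\in X$ with $Q(e)>0$ and $\sup_{t\ge0}\Psi(te)<\infty$. Then at least one of the following holds.*

*(i) There is a critical point $v$ with $Q(v)\ge q$.*

*(ii) There is $K>0$ such that, for every $p>0$, the functional*
$$F_p=\Psi+Kp^{-2}(Q-p)^2$$
*has a local minimizer $v$ in the norm topology, with $|\Psi(v)|\le K$ and $|Q(v)-p|\le p/2$.*

**Proof.** Suppose that (i) fails. At a critical point, $0=I(0)\ge I(v)-2Q(v)$, so $\Psi(v)\le Q(v)<q$.

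For $a>0$, let $O_a$ be the set of points joined to $0$ by a norm continuous path on which $\sup\Psi<a$. Put

$$c=\sup\{a>0\mid Q\text{ is bounded above on }O_a\}.$$

The assumptions give $q\le c<\infty$. Clearly $O_c=\bigcup_{a<c}O_a$.

*Step 1: minimization on $O_a$.* Let $F=\Psi+\vartheta(Q)$, where $\vartheta\ge0$ is continuous. Suppose that $\inf_{O_a}F<a$, and that $Q$ is bounded above along a minimizing sequence $(v_k)$. We claim that the infimum is attained at a local minimizer of $F$ on $X$.

Convexity of $I$ gives

$$\Psi((1-t)v+tw)\le\max\{\Psi(v),\Psi(w)\}+|Q(v-w)|\qquad(0\le t\le1). \tag{7}$$

Since $I(v_k)$ is bounded, we may assume that $v_k\rightharpoonup v$. Then $Lv_k\to Lv$, so $Q(v_k-v)\to0$ and $F(v)\le\inf_{O_a}F<a$. By (7), $\sup\Psi<a$ on the segment $[v_k,v]$ for large $k$. Thus $v\in O_a$.

If $w$ is close enough to $v$ and $F(w)<F(v)$, then (7) shows in the same way that $w\in O_a$. This is impossible, and the claim is proved.

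*Step 2: $\Psi\ge-q$ on $O_c$.* For $0<a<c$, apply Step 1 with $\vartheta=0$. The minimizer $v$ is critical, so $\Psi(v)\ge-Q(v)>-q$.

*Step 3: $Q$ is unbounded above on $O_c$.* Suppose instead that $Q<q'-1$ on $O_c$. The sets

$$Z_\varepsilon=\{\Psi\le c+\varepsilon,\ Q\le q'\}\qquad(0\le\varepsilon\le1)$$

are weakly compact. Put

$$\Theta(v,w)=I(w)+Q(v)-\langle Lv,w\rangle .$$

This is convex in $w$ and, for $w\in\operatorname{dom}I$, weakly continuous in $v\in Z_1$. Also $\Theta(v,v)=\Psi(v)$, and $v$ is critical exactly when it minimizes $\Theta(v,\cdot)$.

No critical point has level $c$. Hence for every $v\in Z_0$ there is $w$ with $\Theta(v,w)<c$. By compactness there are $w_1,\dots,w_k\in\operatorname{dom}I$ and $\eta,\varepsilon_0>0$ such that $\min_i\Theta(\cdot,w_i)<c-\eta$ on $Z_{\varepsilon_0}$.

Let $w(v)$ be the convex combination of the $w_i$ with weights proportional to $(c-\eta-\Theta(v,w_i))_+$. Then $w$ is continuous on $Z_{\varepsilon_0}$, and $\Theta(v,w(v))\le c-\eta$. For $H_t(v)=(1-t)v+tw(v)$, expansion of $Q$ gives

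$$\begin{aligned}\Psi(H_tv)&\le(1-t)\Psi(v)+t\,\Theta(v,w(v))-t^2Q(w(v)-v)\\&\le(1-t)\Psi(v)+t(c-\eta)+Ct^2 .\end{aligned}\tag{8}$$

Fix $t\in(0,1)$ so small that $Ct<\eta/2$ and $|Q(H_tv)-Q(v)|<1$ on $Z_{\varepsilon_0}$. Then fix $0<\varepsilon<\min\{\varepsilon_0,t\eta/2\}$.

By the definition of $c$, some path in $Z_\varepsilon$ joins $0$ to $\{Q=q'\}$. By (8), $\sup\Psi<c$ on its image under $H_t$, and also on the segment $[0,H_t(0)]$. So $O_c$ contains a point with $Q>q'-1$, a contradiction.

*Step 4.* Let $K=4(c+q)$ and $p>0$. By Step 3 and connectedness, $Q$ takes the value $p$ on $O_c$. Hence $\inf_{O_c}F_p<c$. By Step 2, every $v\in O_c$ with $F_p(v)<c$ satisfies $|Q(v)-p|\le p/2$ and $-q\le\Psi(v)<c$. Step 1 now gives (ii). □

## 4. Instability at Large Amplitude

We return to the dual action on $X_n$, with $n$ fixed, and suppose that alternative (ii) of Theorem 3.1 holds. Take a sequence $p=p_j\to\infty$, to be chosen later, and corresponding local minimizers $v=v_j$. The index $j$ is usually omitted. Constants do not depend on $j$, and $O(\cdot)$ and $o(\cdot)$ refer to $j\to\infty$. Put

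$$\kappa=Kp^{-2},\qquad\lambda=1-2\kappa(Q(v)-p),\qquad u=\lambda Lv,\qquad\Lambda=\int u\cdot v .$$

Then $\lambda=1+O(1/p)$, and local minimality gives $u\in\partial I(v)$. By Remark 2.2, $v\in\partial G(u)$ almost everywhere and $u$ is Lipschitz. Since $\Lambda=2\lambda Q(v)$ and $\Psi(v)=O(1)$, for large $j$ we have

$$p/2\le\Lambda\le4p,\qquad I(v)=\tfrac12\Lambda+O(1),\qquad\|u\|_2^2=o(\Lambda). \tag{9}$$

The last estimate follows from $\int G(u)\le\Lambda$ and (2).

For $w$ near $v$, put $D=Q(w)-Q(v)$. Local minimality reads

$$I(w)-I(v)-\lambda D+\kappa D^2\ge0. \tag{10}$$

We first test (10) by reparametrizing the circle. This preserves the crossing of chords, which expresses the conformal invariance of the wave operator.

**Proposition 4.1.** *(i) For every $r$ we have $\int_{\mathbb T}G(u(r,s))\,ds\le\Lambda$.*

*(ii) There is a bounded function $k$ on $(-\pi,\pi)$, independent of $j$, such that*
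$$\bar u(r,s)=\int_{-\pi}^{\pi}k(h)\,\tilde u(r-h,s)\,dh$$
*satisfies*
$$\int\tilde v\cdot\bar u\ \ge\ \Big(\frac9{10}-o(1)\Big)\Lambda. \tag{11}$$
*If $n=1$, then $k$ can be taken to be a probability density.*

**Proof.** Let $\beta$ be smooth and $2\pi/n$-periodic, with mean zero. Put $b(r,s)=\beta(r)+\beta(s)$. For small $\tau$ let $\sigma(r)=r+\tau\int_0^r\beta$, and define $v_\tau\in X_n$ by $v_\tau(\sigma(r),\sigma(s))=v(r,s)$. Then $v_\tau\to v$ in $L^1$ as $\tau\to0$. With $\rho=\sigma'(r)\sigma'(s)$, a change of variables gives

$$I(v_\tau)=\int\rho\,G^*(v),\qquad Q(v_\tau)=Q(\rho v).$$

Both are polynomials in $\tau$. Insert them in (10) and use $G^*(v)-u\cdot v=-G(u)$.

The coefficient of $\tau$ gives $\int b\,G(u)=0$. Hence the continuous, $2\pi/n$-periodic function $r\mapsto\int_{\mathbb T}G(u(r,s))\,ds$ is constant. This proves (i).

The coefficient of $\tau^2$ gives

$$\lambda Q(bv)+\int\beta(r)\beta(s)G(u)\le\frac{\kappa}{\lambda^2}\Big(\int b\,u\cdot v\Big)^2=O(1), \tag{12}$$

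where we used $u\cdot v\ge0$ and (9). By Lemma 2.1(ii),

$$\lambda\,\widetilde{L(bv)}=J_rJ_s(b\,\tilde u_{rs})=b\,\tilde u-J_r(\beta'(r)\tilde u)-J_s(\beta'(s)\tilde u).$$

Since $\lambda\tilde v=-4\tilde u_{rs}$, two integrations by parts give

$$\int\beta(s)\,\tilde v\cdot J_r(\beta'(r)\tilde u)=\frac4\lambda\int\beta(s)\beta'(r)\,\tilde u_s\cdot\tilde u=-\frac2\lambda\int\beta'(r)\beta'(s)|u|^2=o(\Lambda).$$

Using the symmetry between $r$ and $s$, we can therefore rewrite (12) as

$$\int\beta(r)^2\,u\cdot v+\int\beta(r)\beta(s)\big(u\cdot v+G(u)\big)\le\int\beta(r)\,\tilde v\cdot J_r(\beta'(r)\tilde u)+o(\Lambda). \tag{13}$$

This holds uniformly over the translates of $\beta$.

Choose a smooth $2\pi/n$-periodic function $\varphi\ge0$ with mean square $1$ and mean $\sqrt\varepsilon$, where $\varepsilon\le1/30$. Let $\Gamma(h)\ge0$ be the mean of $\varphi(\cdot)\varphi(\cdot+h)$, so that $\Gamma(0)=1$. Apply (13) to all translates of $\beta=\varphi-\sqrt\varepsilon$, and average.

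The product $\beta(r)\beta(s)$ averages to $\Gamma(r-s)-\varepsilon\ge-\varepsilon$. Since $0\le G(u)\le u\cdot v$, the left side of (13) averages to at least $(1-3\varepsilon)\Lambda$. The product $\beta(r)\beta'(r-h)$ averages to $-\Gamma'(h)$. This gives (11) with

$$\bar u=-\frac12\int_0^{2\pi}\Gamma'(h)\,\tilde u(r-h,s)\,dh .$$

By antiperiodicity, this has the stated form with $k(h)=-\frac12\operatorname{sgn}(h)\,\Gamma'(h)$.

If $n=1$, take $\varphi$ even, nonincreasing on $[0,\pi]$, and zero on $[\pi/2,\pi]$. Then $\Gamma$ is even and decreases from $1$ to $0$ on $[0,\pi]$. So $k\ge0$ and $\int_{-\pi}^{\pi}k=1$. □

Inequality (11) already excludes even potentials that rise steeply somewhere at infinity. Call $G$ *steep* if there are $a_j\to\infty$ and $b_j$ with

$$b_j/a_j\to\infty,\qquad\{G\le b_j\}\subset\tfrac32\,\{G\le a_j\}. \tag{14}$$

**Proposition 4.2.** *If $G$ is even and steep, then alternative (ii) fails on $X_1$.*

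**Proof.** Choose $p_j=\sqrt{a_jb_j}$. Since $G$ is even, $G(\tilde u)=G(u)$ and $G^*(\tilde v)=G^*(v)$. Jensen's inequality and Proposition 4.1(i) give

$$G(\bar u)\le\|k\|_\infty\Lambda\le b_j$$

everywhere, for large $j$. By (14), $G(\frac23\bar u)\le a_j=o(\Lambda)$. The Fenchel–Young inequality and (9) now give

$$\int\tilde v\cdot\bar u\le\frac32\int\Big(G^*(v)+G\big(\tfrac23\bar u\big)\Big)=\Big(\frac34+o(1)\Big)\Lambda .$$

This contradicts (11). □

Under (A) we use a second variation, which moves values of $v$ over very short distances.

**Proposition 4.3.** *If $G$ satisfies (A), then alternative (ii) fails on $X_n$ for every $n$.*

**Proof.** Take $R=R_j\to\infty$, and put $p=\gamma(R)$ and $S=p/R$. By (2), $S/R\to\infty$.

*Step 1: the sizes of $u$ and $v$.* The subgradient inequality gives $|v|\le\gamma(2t)/t$ wherever $|u|\le t$. Together with (A) and the convexity of $\gamma$, this yields

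$$|v|\le\frac{C\,G(u)}{|u|}\quad\text{and}\quad|u|\le\frac{CR\,G(u)}p\qquad\text{where }|u|\ge R.$$

It also yields $|v|\le C_MS$ where $|u|\le MR$, for each fixed $M\ge1$. By Proposition 4.1(i),

$$\int_{\mathbb T}|v(r,s)|\,ds\le CS,\qquad\int_{\mathbb T}|u(r,s)|\,ds\le CR \tag{15}$$

for almost every $r$. The same holds with $r$ and $s$ exchanged.

By (15) and Lemma 2.1(ii), $u$ is $CS$-Lipschitz. Also $\|\bar u\|_\infty\le CR$, so (11) gives $\|v\|_1\ge S/C$. Finally,

$$\int_{\{|u|>MR\}}|v|\le CS/M,$$

so the functions $|v_j|/S_j$ are uniformly integrable. Along a subsequence they converge weakly in $L^1$ to a nonzero function $\theta\ge0$.

*Step 2: $v$ oscillates on the support of $\theta$.* Put $\ell=(R/S)^{1/4}$, which tends to $0$. The mean of $v$ over a square $P+[0,\ell]^2\subset\mathcal S$ equals $-4/(\lambda\ell^2)$ times a mixed second difference of $u$. As a function of $P$, this mean has $L^1$ norm at most $CR/\ell^2=o(S)$, by (15).

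For fixed $j$, let $\tau\to0$ with $\ell/\tau\in\mathbb N$. Then the average of $v(\cdot+h)$ over $h\in\tau\mathbb Z^2\cap[0,\ell)^2$ converges in $L^1$ to this mean. Fix $\tau=\tau_j$ so small that the $L^1$ error is at most $R$ and $S\tau\le\varrho_j/j$. Here $\varrho_j\le1$ is the radius of a ball about $v$ on which (10) holds.

For $d\in\{(1,0),(0,1)\}$ put $\Delta_dv=v(\cdot+\tau d)-v$, and define

$$\nu_j(W)=\frac1{S\tau}\sum_d\int_W|\Delta_dv| .$$

Let $W'\Subset W\Subset\mathcal S$ be open. Write each $v(\cdot+h)-v$ as a sum of at most $\ell/\tau$ steps in each direction, and average over $h$. This gives

$$\frac1S\int_{W'}|v|\le\ell\,\nu_j(W)+o(1).$$

Hence $\nu_j(W)\to\infty$ for every open set $W\subset\mathcal S$ that meets the support of $\theta$.

Partition the unit sphere of $\mathbb R^N$ into finitely many Borel sets of diameter at most $\delta$. The number $\delta>0$ depends only on $n$ and is fixed in Step 4. Split $\nu_j=\sum_\alpha\nu_j^\alpha$ according to $d$ and to the piece containing $\Delta_dv/|\Delta_dv|$.

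Pass to a subsequence along which $\nu^\alpha_j(W)$ converges in $[0,\infty]$ for every $\alpha$ and every $W$ in a countable base of $\mathcal S$. Let $\Sigma_\alpha$ be the set of points all of whose basic neighbourhoods have infinite limit. These finitely many relatively closed sets cover the support of $\theta$ in $\mathcal S$. So one of them has positive measure. Fix that $\alpha$, its direction $d$, and a unit vector $e$ in its piece of the sphere.

*Step 3: three chords.* Choose a density point $P_0=(r_0,s_0)$ of $\Sigma_\alpha$ with $r_0-s_0\notin(2\pi/n)\mathbb Z$. A small neighbourhood $W_0$ of $P_0$ has the following properties.

- Its $2n$ images under the symmetries defining $X_n$ are disjoint.
- If $W_0'$ is its image under a nontrivial rotation through a multiple of $2\pi/n$, then $\chi$ is constant on $W_0\times W_0'$.
- Two chords in $W_0$ cross exactly when $(r-r')(s-s')>0$.

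For small $t>0$, the set $\Sigma_\alpha$ contains points within $t/10$ of each of $P_0$, $P_0+t(2,1)$ and $P_0+t(1,2)$. Take small disjoint neighbourhoods $W_1,W_2,W_3\subset W_0$ of these three points. Every chord of $W_1$ crosses every chord of $W_2\cup W_3$, and no chord of $W_2$ crosses a chord of $W_3$.

Let $M$ be a large constant and put $\mu=MS\tau$. By Step 2, for large $j$ there are measurable sets $A_i$ with $A_i\cup(A_i+\tau d)\subset W_i$, on which the direction of $\Delta_dv$ is within $\delta$ of $e$, and such that

$$\int_{A_1}|\Delta_dv|=2\mu,\qquad\int_{A_2}|\Delta_dv|=\int_{A_3}|\Delta_dv|=\mu .$$

Define

$$z(P)=\begin{cases}v(P+\tau d)-v(P),&P\in A_1,\\ v(P-\tau d)-v(P),&P\in(A_2\cup A_3)+\tau d.\end{cases}$$

Extend $z$ by symmetry, and by zero elsewhere, to an element of $X_n$. Then $\|z\|_1=8n\mu<\varrho_j$ for large $j$.

*Step 4: $v+z$ violates (10).* Wherever $z(P)\ne0$, we have $v(P)+z(P)=v(P')$ for a point $P'$ at distance $\tau$ from $P$. Since $u(P')\in\partial G^*(v(P'))$ and $u$ is $CS$-Lipschitz,

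$$I(v+z)-I(v)-\int u\cdot z\le\int\big(u(P')-u(P)\big)\cdot z(P)\,dP\le CS\tau\mu=\frac{C\mu^2}M. \tag{16}$$

Let $\zeta=|z|$ on $W_1$ and its images, and $\zeta=-|z|$ elsewhere. Then $|z-\zeta e|\le\delta|\zeta|$. Since $\int_{W_0}\zeta=0$, distinct rotations of $W_0$ contribute no cross terms to $Q(\zeta e)$. Within $W_0$, the crossing relations give

$$\iint_{W_0\times W_0}\chi(P,P')\zeta(P)\zeta(P')\le(4+1+1)\mu^2-8\mu^2=-2\mu^2 .$$

By (5), $Q(\zeta e)\ge n\mu^2/4$. Also $|Q(z)-Q(\zeta e)|\le C_0\delta n^2\mu^2$ for $\delta\le1$, with $C_0$ absolute. Fix $\delta$ so small that $Q(z)\ge\mu^2/8$.

For $w=v+z$ we have $D=\int Lv\cdot z+Q(z)$. Hence $|D|\le CS\mu$, and $\kappa D^2\le C\mu^2/R^2$. Inserting these bounds and (16) in (10), and dividing by $\mu^2$, we obtain

$$0\le\frac CM-\frac\lambda8+\frac C{R^2},$$

with $C$ independent of $M$. This is false if $M$ is large and then $j$ is large. □

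## 5. Free Vibrations

The following lemma shows that Propositions 4.2 and 4.3 cover all three conditions.

**Lemma 5.1.** *Let $G$ satisfy (2). If (C) holds, then $G$ is steep. If (B) holds, then $G$ is steep or satisfies (A).*

**Proof.** Let $G$ be even and not steep, and put $B_a=\{G\le a\}$. There are $t>1$ and $a_0>0$ such that $B_{ta}\not\subset\frac32B_a$ for all $a\ge a_0$.

For such $a$, the set $B_{ta}$ contains a point $y$ whose gauge with respect to $B_a$ is $\frac32$. The set $\frac9{10}y+\frac1{10}B_a$ lies in $B_{ta}$. It is disjoint from $B_a$, because $B_a$ is symmetric. So $\operatorname{vol}B_{ta}\ge(1+10^{-N})\operatorname{vol}B_a$. By iteration there are $c,\alpha>0$ with

$$\operatorname{vol}B_b\ge c\,(b/a)^\alpha\operatorname{vol}B_a\qquad(b\ge a\ge a_0). \tag{17}$$

Under (C), $\operatorname{vol}B_b=O(b^{N/k})$ for every $k$, which contradicts (17).

Under (B), $G(u)\ge\gamma(|u|/C)$ for large $|u|$. Thus, for large $R$, the set $B_{\gamma(2R)}$ lies in the ball of radius $2CR$. The set $B_{\gamma(R)}$ contains the ball of radius $R$. By (17), $\gamma(2R)/\gamma(R)$ is bounded. Hence $\gamma(2|u|)\le C'\gamma(|u|/C)\le C'G(u)$ for large $|u|$, which is (A). □

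**Theorem 5.2.** *Let $G$ satisfy (2) and one of (A), (B), (C). Let $T>0$ be a rational multiple of $\pi$. Then (1) has nonstationary Lipschitz solutions $U$ with $\|U\|_\infty$ arbitrarily large.*

**Proof.** Write $T=2\pi b/a$ with $a,b\in\mathbb N$, and let $q>0$.

For any $n$, let $e\in X_n$ correspond to $\sin x\cos 2nt$ times a unit vector. By Lemma 2.1(ii), $Le=e/(4n^2-1)$, so $Q(e)>0$. For any potential satisfying (2), $I(te)=o(t^2)$. Hence $\sup_{t\ge0}\Psi(te)<\infty$.

Suppose first that (A) holds. If $v\in X_n$ and $Q(v)=q$, then Lemma 2.1(iii) and (4) give

$$I(v)\ge\sqrt{nq}-4\pi^2\gamma(1).$$

Choose a multiple $n$ of $a$ for which the right side is at least $2q$. Then Theorem 3.1 applies, and Proposition 4.3 excludes alternative (ii). We obtain a critical point $v$ with $Q(v)\ge q$. By Remark 2.2, $u=Lv$ gives a nonstationary solution of period $2\pi/n$, and hence of period $T$.

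If (A) fails, then $G$ is even and steep by Lemma 5.1. Work on $X_1$ with the potential $G/m^2$, which is also even and steep. If $Q(v)=q$, then $\|v\|_1\ge\sqrt q$. Inequality (4) for this potential, with $t=3\sqrt q$, gives

$$I(v)\ge3q-4\pi^2\gamma(3\sqrt q)/m^2 .$$

Choose a multiple $m$ of $a$ for which the right side is at least $2q$. Theorem 3.1 and Proposition 4.2 give a critical point $v$ with $Q(v)\ge q$.

Put $u=Lv$. Since $G$ is even, $m^2\tilde v\in\partial G(\tilde u)$ almost everywhere on $\mathbb R^2$. By Lemma 2.1,

$$U(x,t)=\tilde u\big(m(t+x),\,m(t-x)\big)$$

is a nonstationary solution of period $2\pi/m$, and hence of period $T$.

In both cases the subgradient inequality gives $u\cdot v\le G(2u)$. Therefore

$$2q\le\int u\cdot v\le4\pi^2\gamma(2\|U\|_\infty).$$

Since $q$ is arbitrary, the amplitudes are unbounded. □

**Corollary 5.3.** *Let $g:\mathbb R\to\mathbb R$ be continuous, odd and nondecreasing, with $g(u)/u\to\infty$ as $|u|\to\infty$. For every positive rational multiple $T$ of $\pi$, the equation $U_{tt}-U_{xx}+g(U)=0$ with fixed ends has nonstationary Lipschitz $T$-periodic solutions of arbitrarily large amplitude.*

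**Proof.** The primitive $G(u)=\int_0^ug$ satisfies (2), and it satisfies (B) with $C=1$. □

**Corollary 5.4.** *Let $G:\mathbb R^N\to[0,\infty)$ be convex, with $G(0)=0$. Suppose that $c|u|^k\le G(u)\le C|u|^k$ for large $|u|$, where $k>2$ and $c>0$. Then the conclusion of Theorem 5.2 holds for every positive rational multiple $T$ of $\pi$.*

**Proof.** Such a function satisfies (2) and (A). □

**Example 5.5.** Let $(c_i)_{i\ge0}$ be positive and increasing, with $c_i/3^i\to\infty$. Let $g$ be odd, with $g=0$ on $[0,1)$ and $g=c_i$ on $[3^i,3^{i+1})$, and put $G(u)=\int_0^ug$. Since $G(3^{i+1})\ge2\cdot3^ic_i$,

$$\lim_{u\uparrow3^{i+1}}\big(ug(u)-2G(u)\big)\le-3^ic_i\longrightarrow-\infty .$$

Thus the Ambrosetti–Rabinowitz condition and (3) fail. So do the nonquadraticity condition of [9] and the monotonicity of $g(u)/|u|$ used in [18]. They still fail if the jumps of $g$ are slightly smoothed. Theorem 5.2 applies through (B), however fast $(c_i)$ grows.

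For $c_i=9^i$, the function $G$ is comparable to $|u|^3$ at infinity. Composing it with the gauge of any convex body in $\mathbb R^N$ that has $0$ in its interior gives a potential, in general not even, to which Corollary 5.4 applies.

**Remark 5.6.** The same proof extends the theorem of [5] to nonsmooth systems, without (A), (B) or (C). Suppose that (2) holds and that $u\cdot v-2G(u)\ge\alpha|v|-C$ for all $v\in\partial G(u)$, with $\alpha>0$. In alternative (ii), (9) gives

$$\int\big(u\cdot v-2G(u)\big)=2I(v)-\Lambda=O(1).$$

So $\|v\|_1$ is bounded, which contradicts $Q(v)\to\infty$. The first case in the proof of Theorem 5.2 then applies.

**Remark 5.7.** If $G$ is of class $C^2$, the solutions are classical. Indeed, (6) shows first that $u$ is $C^1$ on the closed strip, and then that it is $C^2$. The odd reflections used in the steep case preserve $C^2$ regularity, because $U_{xx}=0$ at the fixed ends.

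**Remark 5.8.** Superquadratic growth cannot be replaced by a large quadratic lower bound. For $G(u)=\frac\alpha2|u|^2$ with $\alpha>0$ irrational and $T/\pi$ rational, problem (1) has only the zero solution. We do not know whether (2) alone suffices in Theorem 5.2. The theorem makes no claim about irrational $T/\pi$, and $T$ is in general not the minimal period of the solutions obtained.
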